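# Fast Global Convergence of Neural Network Policies for Unstable Linear Systems by Logarithmic Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized neural network rarely stabilizes an unstable system, so its costs and policy gradients grow exponentially with the horizon. Taking the logarithm of each rollout cost has been proposed as a remedy, but its analysis rests on a strong convexity assumption. We remove this assumption for every controllable linear system and for networks of any width and depth, equipped with a linear skip connection and a trainable exploration scale. From any initialization, model-free policy gradient on the log-mapped cost, with a constant learning rate, finds an almost surely exponentially stabilizing policy. The number of rollouts is polynomial in the horizon and the number of weights. If the network also sees the initial state during its first $O(\log(1/\varepsilon))$ steps, the policy is $\varepsilon$-optimal among all controllers. Without the logarithm, gradient descent with a constant learning rate can need exponentially many iterations.

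## 1. Introduction

Neural controllers are usually trained by drawing random weights, simulating a fixed number of steps and following the gradient of the cost. For an unstable system, convergence theory says little about this procedure. The initial policy is not stabilizing, the closed loop is nonlinear, and the network may be far too narrow for arguments based on overparameterization.

Anonymous (2022) proposed to average the *logarithms* of the rollout costs, and reported large speedups for linear and ReLU policies. Their theory assumes that the cost is a sum of powers of strongly convex functions with a common minimizer. It leaves open whether the method actually reaches a stabilizing policy, and whether it avoids an exponential dependence on the horizon $T$.

We answer both questions positively for neural policies on linear systems (Theorem 3.7). The reason is a symmetry. A suitable change of the matrices that read the state multiplies the closed-loop trajectory by $e^{-st}$, up to a change of coordinates, whatever the hidden layers compute. Unstable policies therefore have a steep descent direction. It is steep enough that training stays in a ball whose radius does not depend on $T$. On this ball the logarithm makes the gradient variance polynomial in $T$.

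## 2. Background and Related Work

### 2.1. LQR Problem

We consider
$$x_{t+1}=Ax_t+Bu_t,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,\qquad v_T=\sum_{t=0}^Tc_t,$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Let $v_T^\star(x_0)$ be the minimum of $v_T$ over all control sequences. The learner observes states and costs along rollouts and does not know $A$ or $B$.

### 2.2. Policy Gradient Methods for Unstable Systems

Fazel et al. (2018) proved global convergence for linear policies from a stabilizing gain. Hambly et al. (2021) treated finite horizons with a separate gain for each step. A stabilizing initialization can be avoided by solving a sequence of auxiliary problems, through discount annealing (Perdomo et al., 2021) or a receding horizon (Zhang & Başar, 2023). Pan et al. (2026) analyzed policy gradient on the expected logarithmic growth of a scalar system, starting in the stabilizing region. All these results concern linear policies.

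### 2.3. Convergence of Neural Policies

Wang et al. (2019) proved global convergence for very wide two-layer networks in discounted problems with bounded rewards. For LQR, Sontag (2025) surveys results on networks with linear activations, and Chen & Agazzi (2021) showed that nonlinear policy classes can have spurious local minima. The closest result is that of Rodriguez-Gil & Uribe (2026). They obtain geometric convergence for a scalar system and a sufficiently wide one-hidden-layer ReLU network, given exact gradients and a stabilizing baseline. We know of no earlier guarantee for arbitrary state dimension, arbitrary width and depth, and an unstable start.

Our proofs use several existing ideas: the canonical form of Brunovský (1970), dilations of integrator chains (see Bhat & Bernstein, 2005), the projection of a homogeneous stochastic system onto the sphere (Khasminskii, 1967), and the convexity of closed-loop responses (Youla et al., 1976). Theorem 3.5(b) is a closed-loop counterpart of Shamir's (2018) comparison of residual networks with linear predictors.

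## 3. Proposed Methods

### 3.1. Neural Policies for Finite Horizon LQR

Fix an integer $H\ge0$. The input of the policy is
$$z_t=(x_t,\ \mathbf 1_{t=0}\,x_0,\ \dots,\ \mathbf 1_{t=H-1}\,x_0).$$
The case $H=0$ is ordinary state feedback. For any $H$, the policy is a time-invariant state feedback from time $H$ on. With independent $\xi_t\sim N(0,I_m)$, the action is $u_t=\pi_\theta(z_t,\xi_t)$, where
$$\pi_\theta(z,\xi)=Kz+\sigma(z)\Big[\Phi_\psi\Big(\frac{Wz}{\sigma(z)}\Big)+\xi\Big],\qquad \sigma(z)=(z^\top e^Yz)^{1/2}.\tag{1}$$
Here $K$ is the skip connection, $W$ is the first layer, $\Phi_\psi$ is the rest of the network, and $Y$ is a symmetric matrix. All of $\theta=(K,W,Y,\psi)\in\mathbb R^d$ is trained. We use the Euclidean (Frobenius) norm and write $\mathcal B(\rho)=\{\|\theta\|\le\rho\}$.

For a ReLU network without biases, the normalization cancels and (1) is $Kz+\Phi_\psi(Wz)+\sigma(z)\xi$. In all cases the policy is homogeneous: $\pi_\theta(az,\xi)=a\,\pi_\theta(z,\xi)$ for $a>0$.

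### 3.2. Training from an Unstable Initialization

**Road-map for the analysis.** Theorem 3.4 is an exponential lower bound for the vanilla cost. For the log-mapped cost, Theorem 3.5 bounds the gradient from below, and Theorem 3.6 shows that a bounded value certifies stability. Theorem 3.7 combines them into the convergence guarantee. The proofs are in the appendices.

#### 3.2.1. Problem Formulation and Assumptions

**Assumption 3.1.** $(A,B)$ is controllable, $Q\succeq I$, $R\succ0$, and $x_0\sim N(0,\Sigma_0)$ with $\Sigma_0\succ0$.

**Assumption 3.2.** For every $\rho$ there is $\Lambda(\rho)<\infty$ such that $(\psi,a)\mapsto\Phi_\psi(a)$ is bounded by $\Lambda(\rho)$ and is $\Lambda(\rho)$-Lipschitz on $\{\|\psi\|,\|a\|\le\rho\}$.

*Remark 3.3.* The condition $Q\succeq I$ is a normalization of $Q\succ0$. Assumption 3.2 holds for every feedforward network with Lipschitz activations. It requires neither smoothness nor any approximation power.

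Both assumptions are in force throughout. We call $(A,B,Q,R,\Sigma_0,H,\Lambda)$ the *problem data*. They do not include $T$ or $d$.

The vanilla and log-mapped objectives are
$$V_T(\theta)=\mathbb E\,v_T,\qquad \widetilde V_T(\theta)=\mathbb E\log\frac{v_T}{\|x_0\|^2}\ge0.$$
We measure stability and suboptimality by
$$\lambda(\theta)=\lim_{t\to\infty}\frac1t\log\|x_t\|,\qquad \Delta_T(\theta)=\mathbb E\Big[1-\frac{v_T^\star(x_0)}{v_T}\Big]\in[0,1].$$
By Lemma A.3, the limit exists almost surely and is the same constant for every $x_0\neq0$. Thus $\lambda(\theta)<0$ means almost sure exponential stability from every initial state. By Markov's inequality, $v_T\le v_T^\star/(1-a)$ with probability at least $1-\Delta_T/a$, for $a\in(0,1)$.

#### 3.2.2. Convergence Rate Derivation

**Theorem 3.4.** *Let $A=2$, $B=Q=R=\Sigma_0=1$, $H=0$ and $\Phi\equiv0$. For every $T\ge1$ and every constant learning rate, exact gradient descent on $V_T$ has $\lambda(\theta_\ell)>0$ for all $\ell\le c\,2^T$ from at least one of the initializations $(K,Y)=(8,0)$ and $(3,0)$. Here $c>0$ is absolute.*

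**Policy gradient with logarithmic mapping.** We use the estimator of Williams (1992). Since the network may be nonsmooth, we perturb the weights slightly. At iteration $\ell$, draw $U_1,\dots,U_b$ uniformly from the unit ball, run one independent rollout with each parameter $\theta^j=\theta_\ell+rU_j$, and set
$$\hat g_\ell=\frac1b\sum_{j=1}^b\log\frac{v_T^j}{\|x_0^j\|^2}\ \sum_{t=0}^T\nabla_\theta\log p_{\theta^j}(u_t^j\mid z_t^j).\tag{2}$$
Here $p_\theta$ is the Gaussian action density of (1). A term is set to zero if the mean action is not differentiable in $\theta$. The iteration is
$$\text{return }\theta_\ell\ \text{ if }\ (1+\|\theta_\ell\|)\|\hat g_\ell\|\le\alpha,\qquad\text{otherwise set }\ \theta_{\ell+1}=\theta_\ell-\eta\hat g_\ell.\tag{3}$$

**Theorem 3.5.** *The function $\widetilde V_T$ is locally Lipschitz. There are $\kappa\ge1$, depending only on the problem data, and $\beta\geq1$, depending only on $(A,B,Q,R)$, such that the following hold wherever $\widetilde V_T$ is differentiable.*

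*(a) For every $\rho$ there are $F_0,T_0$, depending only on $\rho$ and the problem data, such that if $T\ge T_0$, $\theta\in\mathcal B(\rho)$ and $\widetilde V_T(\theta)\ge F_0$, then*
$$\kappa(1+\|\theta\|)\|\nabla\widetilde V_T(\theta)\|\ge\min\{T/2,\ \widetilde V_T(\theta)^{4/3}\}.$$

*(b) If $n\le H\le T$, then on the whole parameter space*
$$\Delta_T(\theta)\le\kappa(1+\|\theta\|)\|\nabla\widetilde V_T(\theta)\|+\epsilon_H,\qquad \epsilon_H=\beta e^{-(H-n)/\beta}.$$

**Theorem 3.6.** *For all $\rho,F$ there are $c>0$ and $T_0$, depending only on $\rho$, $F$ and the problem data, such that $T\ge T_0$, $\theta\in\mathcal B(\rho)$ and $\widetilde V_T(\theta)\le F$ imply $\lambda(\theta)\le-c$.*

**Theorem 3.7 (Main result).** *Fix $\rho_0>0$ and $\varepsilon\in(0,1)$. For all $T\ge T_0$ and $\delta\in(0,1)$ there are parameters*
$$\alpha=\Theta(1),\qquad r=\Theta(T^{-3/2}),\qquad \eta=\Theta\big(1/(dT^3)\big),\qquad b=O(dT^6/\delta)$$
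*with the following property. From every $\theta_0\in\mathcal B(\rho_0)$, with probability at least $1-\delta$, iteration (3) stops after $O(dT^3)$ steps and returns $\hat\theta$ such that:*

1. *$\lambda(\hat\theta)\le-c<0$;*
2. *$\|\hat\theta\|=O(1)$ and $\widetilde V_T(\hat\theta)=O(1)$;*
3. *if $H\ge n$, then $\Delta_T(\hat\theta)\le\varepsilon+\epsilon_H$.*

*The constants $T_0$ and $c$, and all implied constants, depend only on $\rho_0$, $\varepsilon$ and the problem data.*

*Remark 3.8.* One learning rate serves all initializations in $\mathcal B(\rho_0)$, so Theorems 3.4 and 3.7 separate the two objectives exponentially. No pre-processing, discounting, projection or regularization is used. Taking $H\ge n+\beta\log(\beta/\varepsilon)$ gives $\Delta_T(\hat\theta)\le2\varepsilon$.

*Remark 3.9.* The bounds are polynomial in $T$, $d$ and $1/\delta$. We do not claim polynomial dependence on the system, $\rho_0$ or $1/\varepsilon$, and the constants from our proof are very large. Stability refers to the randomized policy (1) and holds almost surely; mean-square stability is not claimed.

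## 4. Examples

**Multilayer networks.** Let $\Phi_\psi$ have fixed depth, with ReLU or tanh activations and optional biases. Each layer has Lipschitz constant at most $\|\psi\|$, so $\Lambda$ can be chosen independently of the widths. For given $\rho_0$, the widths then enter Theorem 3.7 only through $d$. A single hidden neuron is allowed.

**Output feedback.** Suppose only $y_t=C_yx_t$ is measured, with $(A,C_y)$ observable. Apply $n$ standard Gaussian warm-up inputs from a Gaussian state as in Assumption 3.1. Give the policy the window $o_t=(y_{t-n},\dots,y_t,u_{t-n},\dots,u_{t-1})$, take $H=0$, and use the cost $\|o_t\|^2+\|u_t\|^2$.

By observability, $o_t$ is an injective linear image of $(x_{t-n},u_{t-n},\dots,u_{t-1})$, which is the state of a controllable input-delayed system. So $o_t$ is itself the state of a system satisfying Assumption 3.1 on a subspace. Our proofs apply with $o_t$ in place of $x_t$, once the matrices $X,J$ of Appendix B are extended by zero on the orthogonal complement. Conclusions 1 and 2 therefore hold for partially observed systems.

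## 5. Conclusion

On controllable linear systems, the logarithmic mapping lets policy gradient train a neural network of any size from an unstable start, in time polynomial in the horizon. Two exact symmetries of the policy class replace the convexity assumed in earlier analysis. Nonlinear systems, additive process noise, and near-optimality for $H=0$ remain open.

# Supplementary Material

Write $f=\widetilde V_T$, with $T\ge1$. Unless stated otherwise, $\theta\in\mathcal B(\rho)$, and $C,c>0$ are constants that depend only on $\rho$ and the problem data and may change from line to line.

We use two classical results.

* **Burkholder's inequality.** Let $k\geq2$. A sum of $t$ martingale differences in a Hilbert space, each of $L^k$ norm at most $a$, has $L^k$ norm at most $C_ka\sqrt t$.
* **Brunovský's form.** If $(A,B)$ is controllable, there are a gain $K_0$, a basis $(b_i)$ of the range of $B$ and integers $n_i\geq1$ such that, with $N=A+BK_0$, the vectors $N^jb_i$ $(0\le j<n_i)$ form a basis of $\mathbb R^n$ and $N^{n_i}b_i=0$.

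Define $D$ by $DN^jb_i=jN^jb_i$, and put $g_t=u_t-K_0x_t$. Then
$$x_{t+1}=Nx_t+Bg_t,\qquad N^n=0,\qquad e^{sD}B=B,\qquad e^{sD}N=e^sNe^{sD}.\tag{4}$$

## A. Growth of the Closed Loop

By homogeneity we may take $\|x_0\|=1$ in this appendix. Let $S_t=\log\|z_t\|$, and let $\mathcal F_t$ be generated by $x_0,\xi_0,\dots,\xi_{t-1}$. The *tail system* is the closed loop with input $z=(x,0,\dots,0)$. It governs all times $t\ge H$.

**Lemma A.1.** *Almost surely $x_t\ne0$ for all $t$. Moreover $\mathbb E[|S_{t+1}-S_t|^8\mid\mathcal F_t]\le C$, and*
$$c_t\le C(1+\|\xi_t\|)^2\|z_t\|^2,\qquad 0\le\log v_T\le\sum_{t=0}^T\big(C+2\log(1+\|\xi_t\|)\big).\tag{5}$$

*Proof.* We have $c\|z\|\le\sigma(z)\le C\|z\|$. So the argument of $\Phi_\psi$ in (1) is bounded, and $\|u_t\|$ and $\|z_{t+1}\|$ are at most $C(1+\|\xi_t\|)\|z_t\|$. This gives (5) and bounds the upper tail of $S_{t+1}-S_t$.

Fix a unit vector $w$ with $B^\top w\neq0$. Given $\mathcal F_t$, the variable $w^\top x_{t+1}/\|z_t\|$ is Gaussian with variance at least $c$. Hence $\mathbb P(\|x_{t+1}\|\le a\|z_t\|\mid\mathcal F_t)\le Ca$ for all $a>0$. This bounds the lower tail and shows that $x_{t+1}\neq0$. □

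**Lemma A.2.** *Two copies of the tail system, started at any nonzero states, can be coupled so that their directions $x/\|x\|$ agree after $n$ steps with probability at least $c$.*

*Proof.* By homogeneity, let both initial states be unit vectors. By (4), $x_n=\sum_{j<n}N^{n-1-j}Bg_j$ is a function of $g=(g_0,\dots,g_{n-1})$ alone. So it suffices to show that the two densities of $g$ have a common part of mass $c$.

For $g\in[0,1]^{mn}$, the states $x_0,\dots,x_{n-1}$ have norm at most $C$. Since $x_j=Nx_{j-1}+Bg_{j-1}$ and $B\ne0$, the set of such $g$ with $\min_{j<n}\|x_j\|<a$ has volume at most $Ca$, for $a<1$. Fix $a$ so that this volume is at most $1/4$.

Outside this set, each $g_j$ is conditionally Gaussian, with bounded mean and with standard deviation in $[ca,C]$. The joint density there is at least $c$. Thus both densities are at least $c$ on a common set of volume at least $1/2$. □

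**Lemma A.3.** *There is a number $\lambda=\lambda(\theta)$, with $|\lambda|\le C$, such that for every unit $x_0$ there is a mean-zero martingale $M_t$ with*
$$|S_t-\lambda t-M_t|\le C,\qquad \mathbb EM_t^8\le Ct^4.$$
*In particular, $t^{-1}\log\|x_t\|\to\lambda$ almost surely.*

*Proof.* In the tail system, $\hat x_t=x_t/\|x_t\|$ is a Markov chain. Let $\mathsf P$ be its kernel, and let $\varphi(\hat x)$ be the expected one-step increment of $\log\|x\|$, which is bounded by Lemma A.1.

By Lemma A.2, $\mathsf P^n$ contracts total variation by a factor $1-c$. So there is a unique invariant law. Let $\lambda$ be the mean of $\varphi$ under this law. Then $\chi=\sum_{k\ge0}(\mathsf P^k\varphi-\lambda)$ is bounded by $C$ and solves $\chi-\mathsf P\chi=\varphi-\lambda$.

Set $M_0=0$. For $t<H$, let $M_{t+1}-M_t$ be $S_{t+1}-S_t$ minus its conditional mean. For $t\ge H$, let
$$M_{t+1}-M_t=S_{t+1}-S_t-\lambda+\chi(\hat x_{t+1})-\chi(\hat x_t).$$
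These are martingale differences with bounded eighth moments. Telescoping gives the first bound and Burkholder's inequality gives the second. The limit follows from the Borel–Cantelli lemma. □

Let $h_T(\theta,x)=\mathbb E[\log(v_T/\|x\|^2)\mid x_0=x]$, and let $h^\circ_T(\theta,x)$ be the same quantity for the tail system.

**Lemma A.4.** *For all $T$ and all nonzero $x,x'$, we have $|h_T(\theta,x)-h_T(\theta,x')|\le C$. The same holds for $h_T^\circ$.*

*Proof.* Start two copies at unit vectors $x,x'$ and run them independently for $H$ steps; omit these steps for $h^\circ_T$. Apply Lemma A.2 in consecutive blocks of $n$ steps until the directions agree, at a time $\nu$. Afterwards use the same noise in both copies. Each copy has the correct law, and $\mathbb P(\nu\ge t)\le Ce^{-ct}$.

For $t\ge\nu$ we have $c_t=q^2c_t'$, where $\log q=S_\nu-S'_\nu$. Since $v_\nu\geq1$ and $v_T'\ge1$,
$$v_T\le v_\nu+q^2v_T'\le v_\nu(1+q^2)v_T'.$$
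By (5), $\log v_T-\log v_T'\le\sum_{t\le\nu}\zeta_t$, where
$$\zeta_t=C+2\log(1+\|\xi_t\|)+2|S_{t+1}-S_t|+2|S'_{t+1}-S'_t|.$$
As $\mathbb E\zeta_t^2\le C$, the Cauchy–Schwarz inequality bounds the expectation by $C\sum_t\mathbb P(\nu\ge t)^{1/2}\le C$. Now exchange $x$ and $x'$. □

The next lemma shows that a large cost must be incurred late in the rollout. Define
$$p_t=c_t/v_T,\qquad \bar t=\sum_{t=0}^Ttp_t,\qquad \tau(\theta)=\mathbb E\bar t.$$

**Lemma A.5.** *$\tau(\theta)\ge\min\{T/2,\ cf(\theta)^{3/2}-1\}$.*

*Proof.* By (5) and Lemma A.3, $\log c_t\le2\lambda t+\Gamma(1+t)^{2/3}$ for all $t$, where
$$\Gamma=\sup_{t\ge0}\frac{C+2|M_t|+2\log(1+\|\xi_t\|)}{(1+t)^{2/3}},\qquad \mathbb E\Gamma^8\le C\sum_{t\geq0}(1+t)^{4-16/3}\le C.$$
Among laws on the nonnegative integers with mean $\bar t$, the geometric law has the largest entropy. That entropy is at most $1+\log(1+\bar t)\le3(1+\bar t)^{2/3}$. By Jensen's inequality,
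$$\log v_T=\sum_tp_t\log c_t-\sum_tp_t\log p_t\le2\lambda\bar t+(\Gamma+3)(1+\bar t)^{2/3}.$$
Hölder's inequality then gives
$$f\le2\lambda\tau+C(1+\tau)^{2/3}.$$
On the other hand, $v_T\ge\|z_T\|^2/2$, so Lemma A.3 gives $2\lambda T\le f+C$. If $\tau\le T/2$, then $2\lambda\tau\le(f+C)/2$, and therefore $f\le C(1+\tau)^{2/3}$. □

## B. Two Symmetries of the Policy Class

Given a square matrix $X$ acting on $z$ and a matrix $J$ of the same shape as $K$, define a curve $\theta_s$ through $\theta$ by
$$K_s=J+(K-J)e^{sX},\qquad W_s=We^{sX},\qquad e^{Y_s}=e^{sX^\top}e^Ye^{sX},\qquad\psi_s=\psi.$$
Substitution in (1) gives
$$\pi_{\theta_s}(z,\xi)-Jz=\pi_\theta(e^{sX}z,\xi)-Je^{sX}z.\tag{6}$$
Let $Z(\theta)$ be the velocity of this curve at $s=0$.

**Lemma B.1.** *For all $\theta\in\mathbb R^d$, we have $\|Z(\theta)\|\le\kappa(1+\|\theta\|)$, where $\kappa\ge1$ depends only on bounds for $\|X\|_F$ and $\|J\|_F$. On $\mathcal B(\rho)$, the field $Z$ is Lipschitz, with a constant depending only on these bounds, $\rho$ and the dimension of $z$.*

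*Proof.* Both claims are clear for the components $(K-J)X$ and $WX$. In an orthonormal eigenbasis of $Y$, with eigenvalues $y_i$, the derivative of the matrix exponential gives
$$\dot Y_{ij}=\frac{y_i-y_j}{e^{y_i}-e^{y_j}}\,\big(X_{ji}e^{y_j}+e^{y_i}X_{ij}\big),$$
where the quotient is $e^{-y_i}$ if $y_i=y_j$. Since $a/(1-e^{-a})\le1+a$ for $a>0$, we get $|\dot Y_{ij}|\le(1+2\|Y\|)(|X_{ij}|+|X_{ji}|)$. Finally, $\dot Y$ is linear in $X$ and smooth in $Y$, because the matrix logarithm is smooth on positive definite matrices. □

**Lemma B.2 (Dilation).** *There are $X,J$, depending only on $A,B,H$, whose field $Z_1$ satisfies*
$$\langle\nabla f(\theta),Z_1(\theta)\rangle\le-2\tau(\theta)+C$$
*at every point of differentiability in $\mathcal B(\rho)$.*

*Proof.* Take
$$J=[K_0,0,\dots,0],\qquad X=-\operatorname{diag}(I+D,\ I+D,\ 2I+D,\ \dots,\ HI+D).$$
The first block acts on $x_t$ and is the only block if $H=0$. Run $\theta$ from $x_0$ and $\theta_s$ from $e^{sD}x_0$, with the same noise. We claim that
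$$x_t^s=e^{-st}e^{sD}x_t,\qquad g_t^s=e^{-s(t+1)}g_t.\tag{7}$$
The first identity holds at $t=0$. If it holds at $t$, then $e^{sX}z_t^s=e^{-s(t+1)}z_t$, block by block. The second identity at $t$ follows from (6) and homogeneity. By (4),
$$x^s_{t+1}=e^{-st}Ne^{sD}x_t+e^{-s(t+1)}Bg_t=e^{-s(t+1)}e^{sD}(Nx_t+Bg_t),$$
which completes the induction.

The cost $c_t$ is a fixed positive definite quadratic form in $(x_t,g_t)$. So (7) gives $c_t^s\le e^{Cs}e^{-2st}c_t$ for $s\in[0,1]$. Also $\|x_0^s\|\ge e^{-Cs}\|x_0\|$. Hence
$$\mathbb E\,h_T(\theta_s,e^{sD}x_0)\le f(\theta)+\mathbb E\log\sum_tp_te^{-2st}+Cs.$$
By Pinsker's inequality, the Gaussian laws of $x_0$ and $e^{sD}x_0$ are within $Cs$ in total variation. For small $s$ we have $\theta_s\in\mathcal B(\rho+1)$, so by Lemma A.4 the left side differs from $f(\theta_s)$ by at most $Cs$. Subtract $f(\theta)$, divide by $s$ and let $s\downarrow0$, using bounded convergence. □

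**Lemma B.3 (Interpolation).** *Let $n\le H\le T$. There are $X,J$, bounded independently of $T$, whose field $Z_2$ satisfies*
$$\langle\nabla f(\theta),Z_2(\theta)\rangle\le-\Delta_T(\theta)+\epsilon_H$$
*at every point of differentiability in $\mathbb R^d$.*

*Proof.* The feedback $K_0$ drives any state $x$ to zero in $n$ steps. Choose $\beta\ge1$ so that its total cost is at most $\beta\|x\|^2$. Along the optimal trajectory, the remaining cost satisfies $w_t^\star\le\beta\|x_t^\star\|^2\le\beta c_t^\star$. Hence $w^\star_{t+1}\le(1-1/\beta)w_t^\star$.

Let $(x_t^\circ,u_t^\circ)$ follow the optimal control for $t<H-n$ and $K_0$ afterwards. Its cost satisfies
$$v^\circ\le v_T^\star+\beta\|x^\star_{H-n}\|^2\le v_T^\star+\beta w^\star_{H-n}\le(1+\epsilon_H)v_T^\star.$$
This trajectory is linear in $x_0$, say $(x_t^\circ,u_t^\circ)=(E_tx_0,J_tx_0)$, and it vanishes for $t\ge H$. The matrices $E_t,J_t$ are bounded independently of $T$, because $v^\circ\le\beta(1+\beta)\|x_0\|^2$.

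For $z=(x,z^{(0)},\dots,z^{(H-1)})$, define
$$\Pi z=\Big(\sum_jE_jz^{(j)},\ z^{(0)},\dots,z^{(H-1)}\Big),\qquad Jz=\sum_jJ_jz^{(j)},\qquad X=-\Pi.$$
Since $\Pi^2=\Pi$, we have $e^{sX}=I-(1-e^{-s})\Pi$. Every trajectory from $x_0$ satisfies $\Pi z_t=z_t^\circ$ and $Jz_t=u_t^\circ$.

Run $\theta$ and $\theta_s$ from $x_0$ with the same noise. We claim that
$$(x_t^s,u_t^s)=e^{-s}(x_t,u_t)+(1-e^{-s})(x_t^\circ,u_t^\circ).$$
The state identity holds at $t=0$. If it holds at $t$, then $e^{sX}z_t^s=e^{-s}z_t$, and (6) gives $u_t^s-u_t^\circ=e^{-s}(u_t-u_t^\circ)$. Linearity of the dynamics gives the state identity at $t+1$.

For $s\ge0$, convexity of the cost and $\log y\le y-1$ now give
$$\log\frac{v_T^s}{v_T}\le-(1-e^{-s})\Big(1-\frac{v^\circ}{v_T}\Big)\le-(1-e^{-s})\Big(1-\frac{v_T^\star}{v_T}-\epsilon_H\Big).$$
Take expectations, divide by $s$ and let $s\downarrow0$. □

From now on, $\kappa$ is a constant from Lemma B.1 that serves for $Z_1$ and, if $H\ge n$, for $Z_2$. It does not depend on $\rho$.

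## C. The Gradient Estimator

Let $\bar f(\theta)=\mathbb Ef(\theta+rU)$, with $U$ uniform on the unit ball and $0<r\le1$.

**Lemma C.1.** *There is $G=CT^{3/2}\ge1$ such that:*

1. *$f$ and $\Delta_T$ are $G$-Lipschitz on $\mathcal B(\rho+2)$;*
2. *$\nabla\bar f$ is $(dG/r)$-Lipschitz on $\mathcal B(\rho+1)$;*
3. *given $\theta_\ell\in\mathcal B(\rho)$, the estimator (2) has mean $\nabla\bar f(\theta_\ell)$ and mean squared error at most $G^2/b$.*

*Proof.* Work on $\mathcal B(\rho+3)$. As functions of $\theta$, the mean action $\mu_\theta(z)$ is $C\|z\|$-Lipschitz and $\log\sigma(z)$ is $C$-Lipschitz. Where $\mu_\theta(z_t)$ is differentiable, which is an $\mathcal F_t$-measurable event,
$$\nabla\log p_\theta(u_t\mid z_t)=\frac{(\partial_\theta\mu_\theta(z_t))^\top\xi_t}{\sigma(z_t)}+(\|\xi_t\|^2-m)\nabla\log\sigma(z_t).$$
So these terms are martingale differences of norm at most $C(1+\|\xi_t\|^2)$. Their sum $\Psi$ has $L^4$ norm at most $C\sqrt T$.

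Let $\mathcal R$ be either $\log(v_T/\|x_0\|^2)$ or $1-v_T^\star/v_T$. By (5), its $L^4$ norm is at most $CT$. Hence $\mathbb E\|\mathcal R\Psi\|^2\le G^2$.

Regard $\mathcal R$ as a function of $(x_0,u_0,\dots,u_T)$, which does not involve $\theta$. At almost every such point, the density of the rollout is locally Lipschitz in $\theta$. By Rademacher's and Fubini's theorems, $\mathbb E_\theta[\mathcal R\Psi]$ is the weak gradient of $\mathbb E_\theta\mathcal R$.

For fixed $x_0$ and noise, the trajectory is continuous in $\theta$. So $\mathbb E_\theta\mathcal R$ is continuous, by (5) and dominated convergence. This proves claim 1, and averaging over $U$ proves claim 3.

Claim 2 follows from claim 1 and the formula $\nabla\bar f(\theta)=(d/r)\,\mathbb E[f(\theta+rU')U']$, with $U'$ uniform on the unit sphere (Flaxman et al., 2005). □

## D. Proofs of the Theorems

### D.1. Proof of Theorem 3.4

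Put $a=2+K$ and $\phi=a^2+e^Y$. Then
$$V_T=(1+K^2+e^Y)\sum_{t=0}^T\phi^t,\qquad\lambda=\mathbb E\log|a+e^{Y/2}\xi|.$$
For every $Y$, the density of $a+e^{Y/2}\xi$ on $[-|a|/2,|a|/2]$ is at most $2/(|a|\sqrt{2\pi e})<1/(2|a|)$. The integral of $\log(|a|/(2|y|))$ over this interval is $|a|$. So $\lambda\ge\log(|a|/2)-1/2$, which is positive if $|a|\ge4$.

Suppose $\eta\ge100^{1-T}$. If $|a|\ge10$, then $K$ has the sign of $a$, and $\partial_KV_T/a\ge2\cdot100^{T-1}$. A gradient step therefore does not decrease $|a|$. From $(8,0)$, every iterate has $|a|\ge10$.

Suppose $\eta<100^{1-T}$. Within distance $1$ of $(3,0)$ we have $4\le a\le6$ and $\phi<39$, so $\|\nabla V_T\|\le C\,40^T$. Leaving this disc takes more than $c\,2^T$ steps. □

### D.2. Proof of Theorem 3.5

Local Lipschitz continuity is in Lemma C.1. By Lemmas B.2 and A.5,
$$\langle\nabla f,Z_1\rangle\le C-\min\{T,\ 2cf^{3/2}-2\}.$$
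Choose $T_0$ and $F_0$ large in terms of $C$ and $c$. Then, for $T\ge T_0$ and $f\ge F_0$,
$$\langle\nabla f,Z_1\rangle\le-\min\{T/2,\ f^{4/3}\}.\tag{8}$$
Lemma B.1 and the Cauchy–Schwarz inequality give (a). Part (b) follows in the same way from Lemma B.3. □

### D.3. Proof of Theorem 3.6

Normalize $\|x_0\|=1$, let $T>H$, and put $w_t=\sum_{j=t}^Tc_j$. By the Markov property and Lemma A.1,
$$\mathbb E\,h^\circ_{T-H}(\theta,x_H)=\mathbb E\log w_H-2\,\mathbb ES_H\le F+C.$$
By Lemma A.4 and monotonicity in the horizon, there is $F'=F+C$ with $h_k^\circ(\theta,x)\le F'$ for all $x\ne0$ and $k\le T-H$.

For $H\le t<T$, Jensen's inequality therefore gives
$$\mathbb E\log\frac{w_{t+1}}{w_t}\le-\mathbb E\frac{c_t}{w_t}\le-\exp\Big(-\mathbb E\log\frac{w_t}{\|x_t\|^2}\Big)\le-e^{-F'}.$$
Sum over $t$, and use $w_T\ge\|x_T\|^2$ together with Lemma A.3:
$$2\lambda T-C\le\mathbb E\log w_T\le F-(T-H)e^{-F'}.$$
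For large $T$, this gives $\lambda\le-e^{-F'}/4$. □

### D.4. Proof of Theorem 3.7

The radius $\rho$ enters (8) only through the thresholds $F_0$ and $T_0$, not through the right side. This lets us fix a confining ball before using any mixing constant.

**Choice of constants.** Put $\omega(y)=\min\{T/4,y^{5/4}\}$ and $\alpha=\varepsilon/(2\kappa)$. Make the following choices in order.

1. By (5), there is $C_0$ with $f\le C_0T$ on $\mathcal B(\rho_0+1)$. Define $\rho_1$ by
$$\log(1+\rho_1)=\log(1+\rho_0)+3\kappa(4C_0+5).$$
2. Take $F_0$ from (8) for the radius $\rho_1+1$. Choose $F\ge F_0+2$ such that $(y-2)^{4/3}-1\ge y^{5/4}$ for all $y\ge F$.
3. Define $\rho_2$ by $\log(1+\rho_2)=\log(1+\rho_1)+2F/\alpha$, and put $\gamma=\alpha/(1+\rho_2)$.
4. Take $G$ from Lemma C.1 for $\rho=\rho_2$. Let $C_1\ge1$ be a Lipschitz constant of the fields $Z_i$ on $\mathcal B(\rho_2+1)$.
5. Take $T_0\ge\max\{4,H\}$ large enough for (8) with radius $\rho_1+1$, and for Theorem 3.6 with $(\rho_2,F+1)$.

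Of these constants, only $G$ depends on $T$. Set
$$r=\frac{\varepsilon}{8C_1G},\qquad\eta=\frac r{2dG},\qquad L=\Big\lceil\frac{(1+\rho_2)\log(1+\rho_2)}{\eta\gamma}\Big\rceil,\qquad b=\Big\lceil\frac{16G^2(L+1)}{\gamma^2\delta}\Big\rceil.$$
These have the stated orders, and $L=O(dT^3)$.

**The smoothed objective.** Average (8) and Lemma B.3 over the ball of radius $r$ around $\theta$. Replacing $Z_i(\theta+rU)$ by $Z_i(\theta)$ costs at most $GC_1r=\varepsilon/8$. On this ball, $f\ge\bar f(\theta)-2$ and $\Delta_T\ge\Delta_T(\theta)-\varepsilon/8$. Lemma B.1 therefore gives
$$\kappa(1+\|\theta\|)\|\nabla\bar f(\theta)\|\ge\omega(\bar f(\theta))\qquad\text{if }\theta\in\mathcal B(\rho_1),\ \bar f(\theta)\ge F,\tag{9}$$
$$\kappa(1+\|\theta\|)\|\nabla\bar f(\theta)\|\ge\Delta_T(\theta)-\epsilon_H-\varepsilon/4\qquad\text{if }\theta\in\mathcal B(\rho_2),\ H\ge n.\tag{10}$$

**One step.** By Lemma C.1, Chebyshev's inequality and a union bound, with probability at least $1-\delta$ we have
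$$\|\hat g_\ell-\nabla\bar f(\theta_\ell)\|\le\gamma/4$$
at every iteration $\ell\le L$ with $\theta_\ell\in\mathcal B(\rho_2)$. We work on this event and write $\bar f_\ell=\bar f(\theta_\ell)$.

Suppose an update is made at $\theta_\ell\in\mathcal B(\rho_2)$. Then $\gamma<\|\hat g_\ell\|\le2G$. So the estimation error is at most $\|\hat g_\ell\|/4$, and the step has length at most $1$. By the smoothness of $\bar f$,
$$\bar f_\ell-\bar f_{\ell+1}\ge\Big(\frac34-\frac{dG\eta}{2r}\Big)\eta\|\hat g_\ell\|^2=\frac\eta2\|\hat g_\ell\|^2.$$
The update increases $\log(1+\|\theta\|)$ by at most
$$s_\ell:=\frac{\eta\|\hat g_\ell\|}{1+\|\theta_\ell\|}\le\frac{2(\bar f_\ell-\bar f_{\ell+1})}{(1+\|\theta_\ell\|)\|\hat g_\ell\|}.\tag{11}$$

**While $\bar f_\ell\ge F$.** If $\theta_\ell\in\mathcal B(\rho_1)$, then (9), (11) and $\|\nabla\bar f(\theta_\ell)\|\le\frac54\|\hat g_\ell\|$ give
$$s_\ell\le\frac{3\kappa(\bar f_\ell-\bar f_{\ell+1})}{\omega(\bar f_\ell)}\le3\kappa\int_{\bar f_{\ell+1}}^{\bar f_\ell}\Big(\frac4T+\max\{y,1\}^{-5/4}\Big)dy.$$
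The intervals of integration have disjoint interiors and lie in $[0,C_0T]$. So these $s_\ell$ sum to at most $3\kappa(4C_0+5)$. By induction, the iterates stay in $\mathcal B(\rho_1)$, up to and including the first one with $\bar f_\ell<F$.

**Once $\bar f_\ell<F$.** By the stopping rule and (11), each later update from $\mathcal B(\rho_2)$ has $s_\ell\le2(\bar f_\ell-\bar f_{\ell+1})/\alpha$. These $s_\ell$ sum to at most $2F/\alpha$. By induction, the iterates stay in $\mathcal B(\rho_2)$ and $\bar f_\ell$ stays below $F$.

**Termination.** We have shown that $\sum_\ell s_\ell\le\log(1+\rho_2)$. Every update has $s_\ell>\eta\gamma/(1+\rho_2)$. So the iteration stops after fewer than $L$ updates, at a point $\hat\theta\in\mathcal B(\rho_2)$ with
$$\kappa(1+\|\hat\theta\|)\|\nabla\bar f(\hat\theta)\|\le\tfrac54\kappa\alpha=\tfrac58\varepsilon<1.$$
If $\bar f(\hat\theta)\ge F$, then $\hat\theta\in\mathcal B(\rho_1)$, and this contradicts (9) because $\omega(F)\ge1$. Hence $f(\hat\theta)\le F+1$, which proves conclusion 2. Theorem 3.6 then gives conclusion 1, and (10) gives conclusion 3. □
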